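# A SHORT PROOF OF TAKAHASHI'S SHRINKING PROJECTION THEOREM FOR TWO DEMIGENERALIZED MAPPINGS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Takahashi's strong convergence theorem for a maximal monotone operator and two demiclosed demigeneralized mappings with a common solution in a uniformly convex and uniformly smooth Banach space. All four sequences of the algorithm are shown to converge by one elementary lemma, which rests on the continuity of the duality mapping and its inverse. No bound on the auxiliary sequences and no convergence theorem for projections is needed. The same proof applies in any reflexive, smooth and strictly convex space whose duality mapping is a norm homeomorphism.

2020 *Mathematics Subject Classification.* 47H05, 47H09.

*Key words and phrases.* Demigeneralized mapping, duality mapping, generalized projection, maximal monotone operator, shrinking projection method.

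## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $F(U)$ for the fixed point set of $U:C\to H$. Many classes of mappings satisfy, for some $k<1$,
$$\|Ux-q\|^2\le\|x-q\|^2+k\|x-Ux\|^2,\qquad x\in C,\ q\in F(U).$$
Strict pseudo-contractions [6] and generalized hybrid mappings [12] are examples. After expanding the square, this condition reads
$$2\langle x-q,x-Ux\rangle\ge(1-k)\|x-Ux\|^2. \tag{1.1}$$

Takahashi, Wen and Yao [17] carried (1.1) over to a smooth Banach space $E$ with duality mapping $J$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For $C\subset E$ and $\eta<1$, a mapping $U:C\to E$ having a fixed point is *$\eta$-demigeneralized* if
$$2\langle x-q,Jx-JUx\rangle\ge(1-\eta)\phi(x,Ux),\qquad x\in C,\ q\in F(U). \tag{1.2}$$
For each $x$, this inequality places $F(U)$ in a half-space. The shrinking projection method of Takahashi, Takeuchi and Kubota accumulates such half-spaces and projects the starting point onto their intersection. Its basic form is the following.

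**Theorem 1.1** ([16])**.** *Suppose that $C$ is a nonempty closed convex subset of a Hilbert space $H$, that $T:C\to H$ is nonexpansive with a fixed point, and that $0<a\le\lambda_n\le1$. Starting from $x_1\in C_1=C$, put*
$$\begin{cases}y_n=(1-\lambda_n)x_n+\lambda_nTx_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_1,\end{cases}$$
*where $P$ denotes the metric projection. Then $x_n\to P_{F(T)}x_1$ in norm.*

Takahashi [15, Theorem 3.2] obtained a theorem of this type for two demiclosed demigeneralized mappings and a maximal monotone operator in a uniformly convex and uniformly smooth space. It is restated as Theorem 3.2 below. His proof shows that the iterates form a Cauchy sequence and then treats three residuals one by one. It uses a lemma of Kamimura and Takahashi [10], boundedness estimates that depend on the sign of $\eta$, and the uniform continuity of $J$ and $J^{-1}$ on bounded sets. The Bregman version in [13] follows a similar plan.

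A second approach, due to Kimura and Takahashi [11] for relatively nonexpansive mappings, obtains the limit from a theorem on projections onto Mosco convergent sets; see [9] for generalized projections. The auxiliary sequences then need a separate argument.

In this paper, both parts of the work are done by Lemma 3.1, whose proof is a single chain of inequalities. One application gives the convergence of the iterates, and three more give the convergence of the auxiliary sequences. The lemma tolerates a factor that is not known to be bounded, so the boundedness estimates disappear. We use neither the Kamimura–Takahashi lemma nor Mosco convergence, and no modulus of convexity or uniform continuity enters the argument.

Several ingredients are borrowed. Testing the half-spaces at the limit point appears in [11] and in the finite-dimensional work of Bauschke, Chen and Wang [4]. The description of a fixed point set by half-spaces is familiar from [3]; see also [13, Lemma 3.1]. The proof of Lemma 3.1 combines Fitzpatrick's lower bound for the Fenchel–Young gap [8, 5] with a small step in a norming direction. That step is the classical device behind Šmulian's criterion and its extension by Asplund and Rockafellar [2]. Our contribution is the form of the lemma and the reduction of the convergence proof to it.

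## 2. Preliminaries

All spaces are real, and $\to$ and $\rightharpoonup$ denote norm and weak convergence. In a smooth Banach space $E$, $Jx$ is the unique element of $E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is the Gâteaux derivative of $\frac12\|\cdot\|^2$ at $x$. We use only the following property of the space:

**(H)** $E$ is reflexive, smooth and strictly convex, and the bijection $J:E\to E^*$ and its inverse are norm-to-norm continuous.

It is a textbook fact that uniformly convex and uniformly smooth spaces satisfy (H); see [7]. We recall the reason for the continuity. If $x_n\to x$, then $\|Jx_n\|\to\|Jx\|$ and $\langle x,Jx_n+Jx\rangle\to2\|x\|^2$. Hence $\|Jx_n+Jx\|\to2\|Jx\|$, and $Jx_n\to Jx$ because $E^*$ is uniformly convex. The same applies to $J^{-1}$, which is the duality mapping of $E^*$.

Assume (H). Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only when $x=y$. Direct expansion gives
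$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{2.1}$$

The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive. It therefore has a unique minimizer $p=\Pi_Kx$ on each nonempty closed convex set $K$, called the *generalized projection* [1]. The first-order condition at $p$ is $\langle z-p,Jp-Jx\rangle\ge0$ for $z\in K$. By (2.1), it gives
$$\phi(z,p)\le\phi(z,x)-\phi(p,x),\qquad z\in K. \tag{2.2}$$

Let $A\subset E\times E^*$ be maximal monotone. By the definition of maximality,
$$z\in A^{-1}0\iff\langle y-z,y^*\rangle\ge0\ \text{ for all }(y,y^*)\in A. \tag{2.3}$$
For $r>0$, the generalized resolvent $Q_r=(J+rA)^{-1}J$ is single-valued and defined on all of $E$ [14]. Thus $u=Q_rx$ means that $(Jx-Ju)/r\in Au$.

Finally, $U:C\to E$ is *demiclosed* if $p_n\in C$, $p_n\rightharpoonup p$ and $p_n-Up_n\to0$ imply $Up=p$.

## 3. Main Result

In the following lemma, nothing is assumed about the size of $\{q_n\}$.

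**Lemma 3.1.** *Let $E$ satisfy* (H)*, and let $\{p_n\}$ and $\{q_n\}$ be sequences in $E$ such that*
$$p_n\to w\qquad\text{and}\qquad\frac{\phi(p_n,q_n)}{1+\|Jq_n-Jp_n\|}\to0.$$
*Then $q_n\to w$.*

*Proof.* Put $d_n=\|Jq_n-Jp_n\|$, and choose $0<t_n\to0$ with $\phi(p_n,q_n)\le t_n^2(1+d_n)$. By reflexivity, there is $e_n$ with $\|e_n\|\le1$ and $\langle e_n,Jq_n-Jp_n\rangle=d_n$. Put $y_n=p_n+t_ne_n$. From (2.1) and $\phi\ge0$,
$$t_n^2(1+d_n)\ge\phi(p_n,q_n)\ge2\langle y_n-p_n,Jq_n-Jy_n\rangle\ge2t_n\big(d_n-\|Jy_n-Jp_n\|\big).$$
Hence $(2-t_n)d_n\le t_n+2\|Jy_n-Jp_n\|$. Both $y_n$ and $p_n$ tend to $w$ and $J$ is continuous, so $d_n\to0$. Thus $Jq_n\to Jw$, and the continuity of $J^{-1}$ gives $q_n\to w$. $\square$

**Theorem 3.2** (Takahashi [15])**.** *Suppose that $E$ is a uniformly convex and uniformly smooth Banach space, and that $C\subset E$ is nonempty, closed and convex, with $JC$ closed and convex. Let $A\subset E\times E^*$ be maximal monotone, with generalized resolvents $Q_r$. Let $S,T:C\to C$ be demiclosed and, respectively, $\eta$- and $\tau$-demigeneralized, where $\eta,\tau<1$. Assume that*
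$$\Omega=F(S)\cap F(T)\cap A^{-1}0\ne\emptyset.$$
*Let $\alpha_n,\beta_n\in[0,1]$ and $r_n$ satisfy $r_n\ge a$, $1-\alpha_n\ge b$ and $1-\beta_n\ge c$, for some $a>0$ and $b,c\in(0,1)$. Starting from $x_1\in C_1=C$, put*
$$\begin{cases}v_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JSx_n),\\ z_n=J^{-1}(\beta_nJv_n+(1-\beta_n)JTv_n),\\ u_n=Q_{r_n}z_n,\\ x_{n+1}=\Pi_{C_{n+1}}x_1,\end{cases}$$
*where $C_{n+1}$ consists of those $z\in C_n$ for which*
$$2\langle x_n-z,Jx_n-Jv_n\rangle\ge(1-\eta)\phi(x_n,v_n), \tag{3.1}$$
$$2\langle v_n-z,Jv_n-Jz_n\rangle\ge(1-\tau)\phi(v_n,z_n), \tag{3.2}$$
$$2\langle z_n-z,Jz_n-Ju_n\rangle\ge\phi(z_n,u_n)+\phi(u_n,z_n). \tag{3.3}$$
*Then $\{x_n\}$ converges strongly to $\Pi_\Omega x_1$.*

*Proof.* **The projections are defined.** A point $q\in C$ belongs to $F(S)$ if and only if it satisfies the inequality (1.2), with $U=S$, for every $x\in C$. For the "if" part, take $x=q$. These inequalities are affine in $q$, so $F(S)$ is closed and convex. So are $F(T)$ and, by (2.3), $A^{-1}0$. Hence $\Pi_\Omega x_1$ exists.

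Suppose that $C_n$ is closed and convex, $x_n\in C_n$ and $\Omega\subset C_n\subset C$. Since $JC$ is convex, $v_n\in C$, so $z_n$ and $u_n$ are defined. Let $z\in\Omega$. The function $y^*\mapsto\phi(x_n,J^{-1}y^*)=\|x_n\|^2-2\langle x_n,y^*\rangle+\|y^*\|^2$ is convex and vanishes at $Jx_n$. Therefore
$$\phi(x_n,v_n)\le(1-\alpha_n)\phi(x_n,Sx_n),\qquad Jx_n-Jv_n=(1-\alpha_n)(Jx_n-JSx_n). \tag{3.4}$$
Multiplying (1.2), for $S$ at $x_n$, by $1-\alpha_n$ now gives (3.1). The same argument for $T$ at $v_n$ gives (3.2). By (2.1), the right side of (3.3) equals $2\langle z_n-u_n,Jz_n-Ju_n\rangle$. So (3.3) says that $\langle u_n-z,Jz_n-Ju_n\rangle\ge0$, which holds by (2.3). By induction, every $C_n$ is closed, convex and contains $\Omega$.

**The iterates converge.** Put $f=\phi(\cdot,x_1)$. Since $x_n$ minimizes $f$ on $C_n$ and $\Omega\subset C_{n+1}\subset C_n$, the values $f(x_n)$ increase to a limit $\ell\le\inf_\Omega f$. Thus $\{x_n\}$ is bounded, and some subsequence converges weakly to a point $w$. Each $C_n$ is weakly closed and $f$ is weakly lower semicontinuous, so $w\in\bigcap_nC_n$ and $f(w)\le\ell$. By (2.2),
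$$\phi(w,x_n)\le f(w)-f(x_n)\le\ell-f(x_n)\to0.$$
Lemma 3.1, with $(p_n,q_n)=(w,x_n)$, gives $x_n\to w$.

**The auxiliary sequences converge.** Put $z=w$ in (3.1)–(3.3), and let $\kappa=\min\{1-\eta,1-\tau,1\}>0$. Each of the pairs $(p_n,q_n)=(x_n,v_n),\ (v_n,z_n),\ (z_n,u_n)$ then satisfies
$$\kappa\,\phi(p_n,q_n)\le2\|p_n-w\|\,\|Jq_n-Jp_n\|.$$
Applying Lemma 3.1 to these pairs in turn, we obtain $v_n\to w$, $z_n\to w$ and $u_n\to w$.

**The limit is $\Pi_\Omega x_1$.** By (3.4), $\|Jx_n-JSx_n\|\le\|Jx_n-Jv_n\|/b\to0$. Hence $JSx_n\to Jw$, so $Sx_n\to w$, and demiclosedness gives $Sw=w$. In the same way, $Tv_n\to w$ and $Tw=w$. Next, $u_n^*=(Jz_n-Ju_n)/r_n$ belongs to $Au_n$ and tends to $0$, since $r_n\ge a$. For $(y,y^*)\in A$, passing to the limit in $\langle y-u_n,y^*-u_n^*\rangle\ge0$ gives $\langle y-w,y^*\rangle\ge0$. So $w\in A^{-1}0$ by (2.3). Thus $w\in\Omega$ and $f(w)\le\ell\le\inf_\Omega f$, that is, $w=\Pi_\Omega x_1$. $\square$

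## 4. Applications

The proof above uses less than Theorem 3.2 assumes. Following [4], we call $U:C\to E$ *fixed-point closed* if $p_n\in C$, $p_n\to p$ and $Up_n\to p$ imply $Up=p$. Every demiclosed mapping and every continuous mapping on a closed set $C$ has this property. For relatively nonexpansive mappings, a similar weakening of the conditions on the space and the coefficients was made in [11].

**Theorem 4.1.** *Let $E$ satisfy* (H)*, and let $C\subset E$ be nonempty, closed and convex, with $JC$ convex. Let $A\subset E\times E^*$ be maximal monotone. Let $S,T:C\to C$ be fixed-point closed and, respectively, $\eta$- and $\tau$-demigeneralized, where $\eta,\tau<1$. Assume that $\Omega=F(S)\cap F(T)\cap A^{-1}0\neq\emptyset$. If $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy*
$$\liminf_{n\to\infty}\alpha_n<1,\qquad\liminf_{n\to\infty}\beta_n<1,\qquad\limsup_{n\to\infty}r_n>0,$$
*then, for every $x_1\in C$, the iteration of Theorem 3.2 converges strongly to $\Pi_\Omega x_1$.*

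*Proof.* The first three parts of the proof of Theorem 3.2 apply unchanged. They show that the whole sequences $\{x_n\}$, $\{v_n\}$, $\{z_n\}$ and $\{u_n\}$ converge to $w$. In the last part, prove $Sw=w$, $Tw=w$ and $0\in Aw$ along three subsequences on which $1-\alpha_n$, $1-\beta_n$ and $r_n$, respectively, stay away from zero. Only fixed-point closedness is used there. $\square$

The Hilbert space applications in [15] rely on demiclosedness principles. Theorem 4.1 makes these unnecessary, as the next result illustrates. Recall that $S$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(x-Sx)-(y-Sy)\|^2 \tag{4.1}$$
for all $x,y\in C$. A mapping $T$ is *generalized hybrid* if there are $\lambda,\mu\in\mathbb R$ such that, for all $x,y\in C$,
$$\lambda\|Tx-Ty\|^2+(1-\lambda)\|x-Ty\|^2\le\mu\|Tx-y\|^2+(1-\mu)\|x-y\|^2. \tag{4.2}$$

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $S:C\to C$ be a $k$-strict pseudo-contraction and $T:C\to C$ a generalized hybrid mapping, with $\Omega=F(S)\cap F(T)\ne\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\liminf\alpha_n<1$ and $\liminf\beta_n<1$. Starting from $x_1\in C_1=C$, put*
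$$\begin{cases}v_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ z_n=\beta_nv_n+(1-\beta_n)Tv_n,\\ C_{n+1}=\{z\in C_n:2\langle x_n-z,x_n-v_n\rangle\ge(1-k)\|x_n-v_n\|^2,\ \|z_n-z\|\le\|v_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}$$
*Then $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

*Proof.* Taking $x$ to be a fixed point in (4.1) and (4.2), we see from (1.1) that $S$ is $k$-demigeneralized and $T$ is $0$-demigeneralized.

If $p_n\to p$ and $Sp_n\to p$, then (4.1) with $(x,y)=(p_n,p)$ gives $\|p-Sp\|^2\le k\|p-Sp\|^2$ in the limit. If $p_n\to p$ and $Tp_n\to p$, then (4.2) likewise gives $\|p-Tp\|^2\le0$. Hence both mappings are fixed-point closed.

Now apply Theorem 4.1 with $J=I$, $A=0$ and $r_n=1$. Condition (3.3) holds trivially because $u_n=z_n$, and (3.2) is equivalent to $\|z_n-z\|\le\|v_n-z\|$. $\square$
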